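# Optimal Quantification of Concept Shift under Stochastic Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bounds under distribution shift contain a concept shift term. When labels are noisy, the existing estimator of this term converges to the wrong value. We determine how accurately the term can be estimated. For $s$-Hölder concepts in dimension $d$, arbitrary unknown covariate distributions, and finite or bounded real labels, the minimax error is, up to constants,

$$n^{-\frac{s}{2s+d}}(\log n)^{-\frac{s+d}{2s+d}} .$$

This is faster than $(n\log n)^{-s/(2s+d)}$, the usual benchmark for nonsmooth functionals. Our estimator mixes local fits at many bandwidths through a complex parameter and continues analytically in that parameter. The method also gives the exact rate for the Bayes error, and for every non-even $L_p$ norm over Hölder balls in Gaussian white noise. The latter closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny (1999).

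## 1. Introduction

A model trained on a source domain can fail on a target domain because the covariates have moved (X shift) or because the conditional law of the label has changed (Y|X shift, or concept shift). Classical learning bounds measure the first effect and absorb the second into a joint error term (Ben-David et al., 2010). Zhao et al. (2019) made concept shift explicit. Chen and Xia (2026) defined it through the entropic optimal transport coupling $\gamma^*$ of the covariates, so that it remains meaningful under support mismatch and stochastic labeling. They also proposed an estimator.

Two problems remain.

- **Bias.** Under stochastic labeling, their estimator has a bias $\Delta$ that does not vanish with more data. If both domains label by a fair coin, the concept shift is $0$ and the estimate tends to $1/2$.
- **Optimality.** Concept shift includes the $L_1$ norm of a regression function as a special case. For that functional, the known upper and lower bounds over Hölder balls differ by a power of $\log n$, even in one-dimensional white noise (Lepski et al., 1999). Han et al. (2020) found the exact rate over Besov balls with finite integrability index. To our knowledge, the Hölder case has remained open. It includes the Lipschitz assumption of Chen and Xia.

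We solve both problems. The key observation concerns local fits $\hat f_j$ at bandwidths $2^{-j}h$, combined as

$$\hat f_0+\sum_{j\ge1}z^j(\hat f_j-\hat f_{j-1}).$$

At $z=1$ this is the finest fit, which has little bias and too much noise. On a small circle it is only as noisy as the coarsest fit. Hölder smoothness controls its mean on a disc of radius *larger than one*. We can therefore estimate a polynomial of the mean on the small circle and continue the estimate to $z=1$. For degree $D$, this inflates the noise by $e^{O(D)}$. Averaging over the covariates absorbs that factor when $D$ is a small multiple of $\log n$.

**Contributions.**

- We find the exact minimax rate for the $\gamma^*$-Y|X shift in classification and scalar regression, for every smoothness and dimension. The covariate distributions need no densities and no overlap (Theorem 4.7).
- We prove the same exact rate for the Bayes error and for all non-even $L_p$ norms over Hölder balls (Corollary 5.1 and Theorem 5.2).
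- For labels in $[0,1]^m$, we show that the optimal exponent is $\min\{s/(2s+d),1/m\}$ (Theorem 4.8).
- We show that without regularity, no valid upper confidence bound removes any part of $\Delta$ (Proposition 3.1).

Section 2 gives the setting, Section 3 the lower bounds, Section 4 the estimators, and Section 5 the applications. All proofs are in Appendix C.

## 2. Preliminary

### 2.1 Problem Setup

The covariate space is $[0,1]^d$ with the Euclidean metric. The label space $(\mathcal Y,\rho)$ is either a metric space with $q\ge2$ points and diameter one, or a Euclidean cube $[0,1]^m$. We observe independent i.i.d. samples of size $n$ from $\mathcal D^S_{XY}$ and $\mathcal D^T_{XY}$. The marginals $\mathcal D_X^S,\mathcal D_X^T$ are arbitrary and unknown.

Fix $s,M>0$ and let $k=\lceil s\rceil-1$. The Hölder ball $\mathcal C^s(M)$ consists of the functions whose partial derivatives of orders $1,\dots,k$ are bounded by $M$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $M$.

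**Assumption 2.1 (Hölder Concepts).** In both domains, $x\mapsto\mathcal D_{Y|X=x}(A)$ belongs to $\mathcal C^s(M)$ for every Borel set $A\subseteq\mathcal Y$.

For $s=1$, this is the total-variation Lipschitz assumption of Chen and Xia (2026, Theorem 4.5).

We write $|\cdot|$ for the $\ell_1$ norm of a vector. Given a finite partition of $\mathcal Y$, let $\eta(x)$ be the vector of conditional probabilities of its cells. For finite $\mathcal Y$, the cells are the points. If $T_x\eta$ is the Taylor polynomial of degree $k$ at $x$, then

$$|\eta(y)-T_x\eta(y)|\le C_0\|y-x\|_\infty^s,\qquad |\eta(y)-\eta(x)|\le C_0\|y-x\|_\infty^{s\wedge1}.\tag{1}$$

Here $C_0$ depends only on $s,d,M$. To see this, apply Taylor's theorem to the union of the cells where the error is positive, and to its complement.

Throughout, we set

$$L=\log n,\qquad \alpha=\frac{s}{2s+d},\qquad \psi_n=\frac1L\Bigl(\frac Ln\Bigr)^{\alpha}.$$

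Constants $c,C,n_0>0$ depend only on $s,d,M,\mathcal Y$, and on $p$ in statements about $L_p$ norms. Rates are stated for $n\ge n_0$.

### 2.2 Concept Shift and the Existing Estimator

For $\beta>0$, let $\gamma^*$ minimize

$$\int\|x-x'\|\,d\gamma+\beta\,\mathrm{KL}(\gamma\,\|\,\mathcal D_X^S\otimes\mathcal D_X^T)$$

over couplings of the covariate marginals. The minimum is the X shift $S_{Cov}$.

**Definition 2.2 ($\gamma^*$-Y|X Shift; Chen and Xia, 2026).**

$$S_{pair}(x,x')=W_1\bigl(\mathcal D^S_{Y|X=x},\mathcal D^T_{Y|X=x'}\bigr),\qquad S_{Cpt}=\int S_{pair}\,d\gamma^* .$$

Their learning bound has the form $\epsilon_T\le\epsilon_S+A_1S_{Cov}+A_2S_{Cpt}$, where $A_1,A_2$ are Lipschitz factors. Their estimator averages observed label distances over the empirical coupling. Under their assumptions it converges to

$$S_{Cpt}+\Delta:=\int\!\!\iint\rho(y,y')\,d\mathcal D^S_{Y|X=x}(y)\,d\mathcal D^T_{Y|X=x'}(y')\,d\gamma^*(x,x').$$

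We study the minimax risk

$$\mathcal R_n=\inf_{\hat S}\ \sup\ \mathbb E|\hat S-S_{Cpt}|,$$

where the supremum is over all pairs of domains satisfying Assumption 2.1.

## 3. Theoretical Results

### 3.1 Regularity Is Necessary

**Proposition 3.1 (Unavoidable Bias without Regularity).** Let $\mathcal Y$ be finite. Suppose a statistic $U$ satisfies $\mathbb P(U\ge S_{Cpt})\ge1-\epsilon$ for all pairs of domains, smooth or not. Then for every pair with atomless covariate marginals,

$$\mathbb P(U\ge S_{Cpt}+\Delta)\ge1-\epsilon .$$

**Remark.** Thus $S_{Cpt}+\Delta$ is the right target for an assumption-free upper bound. Any improvement must use regularity of the concepts.

### 3.2 General Lower Bound

**Lemma 3.2 (Moment-Matching Priors).** For each integer $D\ge1$, there are probability measures $\pi_+^D,\pi_-^D$ on $[-1,1]$ whose moments agree up to order $D$, with the following property. For every $p\ge1$ that is not an even integer, the two sequences $D^p\int|\theta|^p\,d\pi^D_\pm$ converge to different finite limits.

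Using these priors for the heights of disjoint bumps gives the lower bound.

**Theorem 3.3 (Lower Bound).** For every label space above and every $\beta>0$,

$$\mathcal R_n\ge c\,\psi_n .$$

This holds even if both covariate distributions are uniform and the target domain is known.

## 4. Statistical Results

To describe the estimator, suppose each domain supplies three independent blocks of size $n$: a *pilot* block, a *main* block, and an *evaluation* block whose labels are ignored. Splitting a sample in three changes only constants.

### 4.1 Estimation of the Paired Shift

We first need local weights that behave well under every covariate distribution.

**Definition 4.1 (Local Weights).** Partition $[0,1]^d$ into cubes of side $h$, where $1/h$ is an integer. Given $X_1,\dots,X_n$ and a point $X_0=x$, consider the vectors $(f(X_l))_{l=0}^n$, where $f$ is a polynomial of degree less than $s$ on each cube. Let $H$ be the orthogonal projector of $\mathbb R^{n+1}$ onto this subspace. Set

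$$w(x)=(H_{0l})_{l=1}^n,\qquad \tau(x)=H_{00}.$$

**Lemma 4.2 (Weights under Arbitrary Covariates).**

1. $w_l(x)=0$ unless $X_l$ and $x$ share a cube, and $\|w(x)\|_2^2\le\tau(x)\le1$.
2. For every constant vector $u$,
$$\Bigl|\sum_lw_l(x)(\eta(X_l)-u)-(\eta(x)-u)\Bigr|\le C_0h^s\|w(x)\|_1+\tau(x)|\eta(x)-u|.$$
3. If $X,X_1,\dots,X_n$ are i.i.d., then $\mathbb E\|w(X)\|_1^2\le k_0$, and $\mathbb E[\tau(X)\mathbf 1_{X\in Q}]\le k_0/n$ for each cube $Q$. Here $k_0$ is the dimension of the space of polynomials of degree less than $s$.

The next lemma is the main new tool. Write $[z^k]$ for coefficient extraction, $\langle t,u\rangle=\sum_at_au_a$, and $\|G\|=\max_{[-1,1]^q}|G|$.

**Lemma 4.3 (Continuation across Scales).** Fix $q\ge1$, $B\ge1$ and $0<r<1<R$. There are an integer $\lambda$ and a number $\Lambda>1$, depending only on these, with the following property.

Let $D\ge1$ be an integer and let $G$ be a real polynomial on $\mathbb R^q$ of degree at most $D$. Let $\xi_1(z),\dots,\xi_N(z)$ be independent random polynomials of bounded degree, with square-integrable coefficients in $\mathbb R^q$. Put $\mathsf m(z)=\sum_l\mathbb E\xi_l(z)$, and suppose

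$$\max_{|z|\le R}|\mathsf m(z)|\le B,\qquad \max_{|z|=r}\sum_l\mathbb E|\xi_l(z)|^2\le \frac BD.\tag{2}$$

Define

$$V=\sum_{k=0}^{\lambda D}[z^k]\;G(\partial_t)\prod_{l}\bigl(1+\langle t,\xi_l(z)\rangle\bigr)\Big|_{t=0}.\tag{3}$$

Let $\kappa=\max_{|z|=r}\sum_l|\mathbb E\xi_l(z)|^2$, and let $V^{(l)}$ be $V$ with $\xi_l$ replaced by an independent copy. Then

$$
\begin{aligned}
|\mathbb EV-G(\mathsf m(1))|&\le\|G\|\,(2^{-D}+\Lambda^D\kappa),\\
\|V\|_{L^2}&\le\|G\|\,\Lambda^D,\\
\|V-V^{(l)}\|_{L^2}&\le\|G\|\,\Lambda^D\max_{|z|=r}\bigl(\mathbb E|\xi_l(z)|^2\bigr)^{1/2}.
\end{aligned}
$$

**Remark.** The statistic estimates a quantity at $z=1$, although (2) restricts the noise only on $|z|=r$.

Now let $\mathcal Y$ be finite, and let $e_y\in\mathbb R^q$ be the indicator vector of $y$. By Kantorovich duality, $S_{pair}(x,x')=g(\eta_S(x)-\eta_T(x'))$, where

$$g(u)=\max\{\langle f,u\rangle:\ f:\mathcal Y\to[0,1]\text{ is 1-Lipschitz}\}.$$

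We use only that $g$ is 1-Lipschitz for $|\cdot|$ and that $0\le S_{pair}\le1$. Choose

$$
\begin{gathered}
h=\bigl\lceil(n/L)^{1/(2s+d)}\bigr\rceil^{-1},\qquad J=\lceil s^{-1}\log_2L\rceil,\qquad D=\lfloor c_1L\rfloor,\\
r=2^{-d},\qquad R=2^{s/2},\qquad B=\max\{4q^2,1+R\},
\end{gathered}\tag{4}
$$

with a small constant $c_1\in(0,1]$ fixed in the proof. Put $a_j(z)=z^j-z^{j+1}$ for $0\le j<J$, and $a_J(z)=z^J$.

**Definition 4.4 (Paired Estimator).** In each domain, let $\tilde w,\tilde\tau$ be the weights of the pilot block at side $h$. Let $\tilde\eta(x)$ be the pilot estimate $\sum_l\tilde w_l(x)e_{Y_l}$, with coordinates clipped to $[0,1]$. Let $w^j,\tau_j$ be the weights of the main block at side $2^{-j}h$. As functions of $x$, define

$$
\begin{aligned}
\tilde\delta&=C_0h^s\|\tilde w\|_1+\tilde\tau+q\sqrt{L\tilde\tau},&
b_j&=C_0(2^{-j}h)^s\|w^j\|_1+q\tau_j,\\
\delta&=h^s+\tilde\delta+\sum_{j=0}^J\Bigl(R^jb_j+r^j\sqrt{L\tau_j}\Bigr),&
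w(x;z)&=\sum_{j=0}^Ja_j(z)w^j(x).
\end{aligned}
$$

For a pair $(x,x')$, put $\bar\delta=\delta_S(x)+\delta_T(x')$ and $u_0=\tilde\eta_S(x)-\tilde\eta_T(x')$. Let $G$ be the degree-$D$ Jackson approximant (Appendix B) on $[-B,B]^q$ of

$$u\mapsto\bigl(g(u_0+\bar\delta u)-g(u_0)\bigr)/\bar\delta .$$

Compute $V$ by (3) from the following $2n$ polynomials, one for each main label:

$$\frac{w_l^S(x;z)}{\bar\delta}\bigl(e_{Y_l^S}-\tilde\eta_S(x)\bigr),\qquad -\frac{w_l^T(x';z)}{\bar\delta}\bigl(e_{Y_l^T}-\tilde\eta_T(x')\bigr).$$

The estimator is $\hat S_{pair}(x,x')=g(u_0)+\bar\delta V$.

Lemmas 4.2 and 4.3 control averages of this estimator over any coupling.

**Theorem 4.5 (Removal of Label Noise).** Let $(U_i)_{i\le n}$ and $(U_j')_{j\le n}$ be i.i.d. lists from $\mathcal D_X^S$ and $\mathcal D_X^T$, jointly independent of the pilot and main blocks. The two lists may depend on each other. Let $\hat\gamma$ be any nonnegative matrix computed from them, with row and column sums $1/n$. Let $\hat S_{Cpt}$ be $\sum_{i,j}\hat\gamma_{ij}\hat S_{pair}(U_i,U_j')$, clipped to $[0,1]$. Under Assumption 2.1,

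$$\mathbb E\Bigl|\hat S_{Cpt}-\sum_{i,j}\hat\gamma_{ij}S_{pair}(U_i,U_j')\Bigr|\le C\psi_n .$$

### 4.2 Estimation of Y|X Shift

It remains to account for the coupling. Set

$$\omega_n(\beta)=\min\bigl\{e^{5\sqrt d/\beta}n^{-1/2},\ (1+1/\beta)^{(d+2)/4}n^{-1/4}\bigr\}.$$

**Lemma 4.6 (Empirical Entropic Coupling).** Let $\hat\gamma^*$ be the entropic coupling of the empirical measures of two independent evaluation blocks. For every fixed measurable $F$ with values in $[0,1]$,

$$\mathbb E\Bigl|\int F\,d\hat\gamma^*-\int F\,d\gamma^*\Bigr|\le C\omega_n(\beta).$$

Theorem 3.3, Theorem 4.5 and Lemma 4.6 together give the main result.

**Theorem 4.7 (Exact Minimax Rate).** If $\mathcal Y$ is finite or $\mathcal Y=[0,1]$, then for all $s>0$, $d\ge1$ and $\beta>0$,

$$c\,\psi_n\le\mathcal R_n\le C\bigl(\psi_n+\omega_n(\beta)\bigr).$$

In particular, for each fixed $\beta>0$,

$$\boxed{\ \mathcal R_n\asymp n^{-\frac s{2s+d}}(\log n)^{-\frac{s+d}{2s+d}}\ }$$

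**Remark.** Under the Lipschitz assumption of Chen and Xia, the bias $\Delta$ can be removed entirely, and the optimal error is $n^{-1/(d+2)}(\log n)^{-(d+1)/(d+2)}$. The constants $c,C$ do not depend on $\beta$. When $d>2s$, the rate therefore persists if $\beta$ decreases as a sufficiently small power of $n$.

For vector labels, we use a different covariate bandwidth at each label resolution.

**Theorem 4.8 (Vector Labels).** If $\mathcal Y=[0,1]^m$, then

$$c\max\bigl\{\psi_n,\ \mathbf 1_{m\ge3}(nL)^{-1/m}\bigr\}\le\mathcal R_n\le C\,n^{-\min\{\alpha,1/m\}}L^{\mathbf 1\{m\alpha=1\}}+C\omega_n(\beta).$$

**Remark.** For Lipschitz concepts, the exponent is $1/\max\{d+2,m\}$. The label dimension has no effect on it until $m$ exceeds $d+2$.

### 4.3 The Algorithm

**Algorithm 1 (Concept Shift from Noisy Labels).**

**Input:** labeled source and target samples, and $s,M,\beta$.

1. Split each sample into pilot, main and evaluation blocks.
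2. Compute the entropic coupling $\hat\gamma^*$ of the evaluation covariates.
3. Compute $\hat S_{pair}$ at every evaluation pair by Definition 4.4.
4. Average with weights $\hat\gamma^*$ and clip to $[0,1]$.

For $\mathcal Y=[0,1]$, run steps 3 and 4 on the labels $\mathbf 1\{Y\le t\}$, and integrate over $t\in[0,1]$.

**Return:** $\hat S_{Cpt}$.

For high confidence, take the median over $k$ disjoint batches. By Markov's and Hoeffding's inequalities, its error is at most four times the risk bound for one batch, with probability at least $1-e^{-k/8}$.

## 5. Applications

### 5.1 Bayes Error and Classical Concept Shift

**Corollary 5.1.** Let $\mathcal Y$ be finite. Under Assumption 2.1, with an arbitrary unknown covariate distribution, each of the following has minimax absolute error of order $\psi_n$:

- the Bayes error $\mathbb E[1-\max_y\eta_y(X)]$ of one domain;
- the classical concept shift $\int S_{pair}(x,x)\,d\mathcal D_X(x)$ of two domains with a common marginal $\mathcal D_X$.

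### 5.2 Norms of a Hölder Signal

**Theorem 5.2 (Exact Rate for Non-Even Norms).** Observe $dY=f\,dx+n^{-1/2}dW$ on $[0,1]^d$, where $dW$ is standard Gaussian white noise. For every $s>0$ and every $p\in[1,\infty)$ that is not an even integer,

$$\inf_{\hat N}\ \sup_{f\in\mathcal C^s(M),\ \|f\|_\infty\le1}\mathbb E\bigl|\hat N-\|f\|_p\bigr|\asymp n^{-\frac s{2s+d}}(\log n)^{-\frac{s+d}{2s+d}} .$$

**Remark.** This improves on $(n\log n)^{-\alpha}$ by the factor $(\log n)^{d/(2s+d)}$. The familiar rule that optimal estimation of a nonsmooth functional replaces $n$ by $n\log n$ fails over Hölder balls.

## 6. Conclusion

Under smooth stochastic labeling, concept shift can be separated from label noise, and $\psi_n$ is the best possible accuracy in classification and scalar regression. Continuation across scales also settles the rates for the Bayes error and for non-even norms.

Our estimator uses $s$ and $M$. We have not optimized its constants or tested it numerically. The exact logarithmic factor for labels of dimension $m\ge2$, and the optimal dependence on a vanishing $\beta$, are not determined here.

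## Appendix A. Related Work

**Nonsmooth functionals.** Lepski et al. (1999) introduced the combination of polynomial approximation and moment matching used here. It was developed further by Cai and Low (2011) and Han et al. (2020), who also localize with an independent pilot. Our lower bound follows this standard scheme. Jiao et al. (2018) prove an analogous lower bound for entropy over Hölder balls.

The upper bounds in that literature work at one bandwidth, so they pay its full smoothing bias $h^s$. Lemma 4.3 reduces this cost to $h^s/\log n$. Complex-analytic methods have been used in other estimation problems, such as population recovery (Polyanskiy et al., 2017). The new step here is continuation in a parameter that mixes bandwidths.

| Work | Setting | Error | Sharp |
|---|---|---|---|
| Lepski et al. (1999) | $L_1$ norm, Hölder, $d=1$ | $(n\log n)^{-\alpha}$ | No |
| Han et al. (2020) | Non-even norms, Besov with finite index, $d=1$ | $(n\log n)^{-\alpha}$ | Yes |
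| Chen and Xia (2026) | Concept shift, Lipschitz | $\Delta+o(1)$ | No |
| **This paper** | Concept shift, Bayes error and non-even norms, Hölder | $\psi_n$ | Yes |

**Transport.** Backhoff et al. (2022) estimate conditional laws in Wasserstein distance by binning. Leung et al. (2026) obtain minimax rates, up to logarithms, for the entropic cost and coupling, which concern the X shift. Lemma 4.6 adapts arguments of Rigollet and Stromme (2025) and Stromme (2023). We include its proof for completeness.

**Other ingredients.** Adding the query point to the design and using exchangeability of leverage scores goes back to Forster and Warmuth (2002). Proposition 3.1 uses random deterministic labelings, in the spirit of Antos et al. (1999) and Barber (2020).

## Appendix B. Technical Tools

**Jackson's theorem** (see Timan, 1963). A 1-Lipschitz function on $[-B,B]^q$ is uniformly within $C_{q,B}/D$ of a polynomial of degree at most $D$. In one variable, suppose the derivative of order $\lceil p\rceil-1$ is $(p-\lceil p\rceil+1)$-Hölder with constant $A$. Then the error is at most $C_{p,B}AD^{-p}$ for $D\ge p$. The approximants can be chosen linearly and continuously in the function, so our estimators are measurable.

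**Efron–Stein inequality.** If $Z$ is a function of independent variables and $Z^{(l)}$ resamples the $l$-th, then $\operatorname{Var}Z\le\frac12\sum_l\mathbb E(Z-Z^{(l)})^2$.

**Entropic potentials** (see Nutz, 2022). The entropic coupling of $\mu,\nu$ on $[0,1]^d$ has density

$$K(x,x')=\exp\bigl(u(x)+v(x')-\|x-x'\|/\beta\bigr)$$

with respect to $\mu\otimes\nu$. The potentials can be chosen so that $\int K(x,\cdot)\,d\nu=\int K(\cdot,x')\,d\mu=1$ for all $x,x'$.

**Wasserstein lower bound** (Niles-Weed and Rigollet, 2022, Theorem 3 of the arXiv version). For $m\ge3$, estimating $W_1$ between two laws on $[0,1]^m$ from $n$ samples of each has minimax absolute error at least $c_m(n\log n)^{-1/m}$.

## Appendix C. Full Proofs

### C.1 Proof of Proposition 3.1

Partition the covariate space into dyadic cubes of side $2^{-k}$. In each domain, let $\eta^k$ be the conditional average of $\eta$ on these cubes. Martingale convergence gives $\eta^k\to\eta$ in $L^1$. Since the marginals are atomless, the largest cube mass $\epsilon_k$ tends to zero.

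Independently for each cube and domain, draw one label from $\eta^k$ and assign it to the whole cube. Let $S_k$ be the concept shift of this random pair of deterministic labelings. The coupling $\gamma^*$ is unchanged, so $\mathbb ES_k\to S_{Cpt}+\Delta$. Changing one label changes $S_k$ by at most the mass of its cube. Efron–Stein gives $\operatorname{Var}S_k\le\epsilon_k$.

With probability at least $1-n^2\epsilon_k$, no two observations from the same domain share a cube. Given such covariates, the labels are independent with laws $\eta^k$. Hence the averaged law of the samples converges in total variation to their original law.

Validity of $U$ gives $\mathbb P(U\ge S_k)\ge1-\epsilon$ in the randomized model. Letting $k\to\infty$ yields $\mathbb P(U\ge S_{Cpt}+\Delta-t)\ge1-\epsilon$ in the original model, for every $t>0$. Let $t\downarrow0$. ∎

### C.2 Proof of Lemma 3.2

Let $u\ne0$ be a real even Schwartz function whose Fourier transform is nonnegative and supported in $\{2\le|\zeta|\le3\}$. Since $\int u=0$, we can scale $u$ so that its positive and negative parts are probability densities. Let $T_\pm$ have these densities, and let $\pi_\pm^D$ be the law of $\sin(T_\pm/D)$.

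For $k\le D$, the function $\sin^k(t/D)$ has frequencies in $[-1,1]$. Its integral against $u$ is therefore zero, so the moments match.

Dominated convergence gives $D^p\,\mathbb E|\sin(T_\pm/D)|^p\to\mathbb E|T_\pm|^p$. The limits differ by $\int|t|^pu(t)\,dt$. Away from zero, the distributional Fourier transform of $|t|^p$ is

$$-2\Gamma(p+1)\sin(\pi p/2)\,|\zeta|^{-p-1}.$$

When $p$ is not even, this is nonzero and has constant sign. The difference is therefore nonzero. ∎

### C.3 Proof of Theorem 3.3

**Step 1: the family.** Take $h$ from (4), and in this proof let $D=\lceil8L\rceil$. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. Let $\varphi_Q$ be its rescaled copy on a cube $Q$ of side $h$. Put

$$f_\theta=\varepsilon\sum_Q\theta_Q\varphi_Q,\qquad \varepsilon=c_0h^s,\qquad |\theta_Q|\le1 .$$

For a small enough constant $c_0\le1/2$, all these functions lie in $\mathcal C^s(M)$.

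Use uniform covariates and two labels at distance one, coded as $\pm1$. Give the label $+1$ probability $1/2+f_\theta$ in the source and $1/2$ in the target. Then $S_{Cpt}=\|f_\theta\|_1$. Under the two priors, draw the $\theta_Q$ independently from $\pi_\pm^D$.

**Step 2: separation.** For later use, take any non-even $p\ge1$, and put

$$t_\pm=\varepsilon\|\varphi\|_p\Bigl(\int|\theta|^pd\pi^D_\pm\Bigr)^{1/p}.$$

Lemma 3.2 gives $|t_+-t_-|\ge c\varepsilon/D\ge c\psi_n$. The quantity $\|f_\theta\|_p^p$ is an average of $h^{-d}$ independent variables in $[0,\varepsilon^p]$, with mean $t_\pm^p$. Hence

$$\mathbb E_\pm\bigl|\|f_\theta\|_p-t_\pm\bigr|\le\Bigl(\mathbb E_\pm\bigl|\|f_\theta\|_p^p-t_\pm^p\bigr|\Bigr)^{1/p}\le\varepsilon h^{d/(2p)}=o(\psi_n).$$

**Step 3: indistinguishability.** Condition on the covariates. In a cube containing $N$ source points, the labels have density $\prod_l(1+2\varepsilon\theta_Q\varphi_Q(X_l)Y_l)$ relative to fair signs. Expand this product. By orthogonality and moment matching, the two mixture densities have squared $L^2$ distance at most

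$$4\sum_{k>D}\binom Nk(2\varepsilon)^{2k}.$$

Now $\mathbb E\binom Nk\le(nh^d)^k/k!$ and $4\varepsilon^2nh^d\le L$. The expectation of the last display is therefore at most

$$4\sum_{k>D}\frac{L^k}{k!}\le4\sum_{k>D}\Bigl(\frac{eL}k\Bigr)^k\le4e^{-D}.\tag{5}$$

The cubes are conditionally independent. The two laws of the full data thus have total variation distance $\mathrm{TV}\le h^{-d}e^{-D/2}=o(1)$.

**Step 4: conclusion.** Every estimator satisfies

$$\mathbb E_+|\hat S-t_+|+\mathbb E_-|\hat S-t_-|\ge|t_+-t_-|(1-\mathrm{TV}).$$

By Step 2, its worst-case error for $\|f_\theta\|_p$ is at least $c\psi_n$. Take $p=1$. ∎

### C.4 Proof of Lemma 4.2

The projector $H$ is block diagonal, with one block of rank at most $k_0$ for each cube. Also $\sum_{l=0}^nH_{0l}^2=H_{00}$. This proves part 1.

Every polynomial $P$ of degree less than $s$ satisfies $\sum_lw_l(x)P(X_l)=(1-\tau(x))P(x)$. Apply this to $P=T_x\eta-u$ and use (1) to obtain part 2.

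For part 3, exchangeability of $X_0,\dots,X_n$ gives

$$\mathbb E[H_{00}\mathbf 1_{X_0\in Q}]=\frac1{n+1}\mathbb E\sum_{i:X_i\in Q}H_{ii}\le\frac{k_0}{n+1}.$$

Let $N_i$ count the points in the cube of $X_i$. Cauchy–Schwarz gives $\|w\|_1^2\le N_0H_{00}$. Since $\sum_iN_iH_{ii}\le k_0(n+1)$, exchangeability gives $\mathbb E\|w\|_1^2\le k_0$. ∎

### C.5 Proof of Lemma 4.3

By homogeneity, assume $\|G\|=1$.

**Step 1: a Cauchy estimate.** Expand $G$ in products of Chebyshev polynomials. There are at most $(D+1)^q$ terms, each with coefficient at most $2^q$ in absolute value. The monomial coefficients of each product have absolute sum at most $3^D$. Hence the monomial coefficients of $G$ have absolute sum at most $A^D$, where $A=3\cdot4^q$.

For an entire function $F(t,z)$, let

$$\mathcal LF=\sum_{k\le\lambda D}[z^k]\,G(\partial_t)F\big|_{t=0}.$$

Let $\mathbb T$ be the torus $\{|t_1|=\dots=|t_q|=D,\ |z|=r\}$. A multi-index $\nu$ of order at most $D$ satisfies $\nu!\le D^{|\nu|}$. Cauchy's formula therefore gives

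$$|\mathcal LF|\le\frac{A^Dr^{-\lambda D}}{1-r}\max_{\mathbb T}|F|.\tag{6}$$

By Minkowski's inequality, (6) also holds for random $F$ with $L^2$ norms on both sides.

**Step 2: continuation of the mean.** We have

$$\mathcal Le^{\langle t,\mathsf m(z)\rangle}=\sum_{k\le\lambda D}[z^k]G(\mathsf m(z)).$$

On $|z|=R$, condition (2) gives $|G(\mathsf m(z))|\le(AB)^D$. Bounding the omitted coefficients by Cauchy's formula,

$$\bigl|\mathcal Le^{\langle t,\mathsf m(z)\rangle}-G(\mathsf m(1))\bigr|\le\frac{(AB)^DR^{-\lambda D}}{R-1}\le2^{-D},\tag{7}$$

provided $\lambda$ is large enough in terms of $A,B,R$. Fix such a $\lambda$.

**Step 3: second moments.** Fix $(t,z)\in\mathbb T$. Put $\zeta_l=\langle t,\xi_l(z)\rangle$, $\mu_l=\mathbb E\zeta_l$ and $\Pi=\prod_l(1+\zeta_l)$, so that $V=\mathcal L\Pi$. By (2),

$$\Bigl|\sum_l\mu_l\Bigr|\le BD,\qquad\sum_l\mathbb E|\zeta_l|^2\le BD,\qquad|\mu_l|\le BD .$$

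Moreover, $\mathbb E|1+\zeta_l|^2\le\exp(2\operatorname{Re}\mu_l+\mathbb E|\zeta_l|^2)$. Independence gives $\mathbb E|\Pi|^2\le e^{3BD}$. With one factor omitted, the bound is $e^{5BD}$. Consequently,

$$\|\Pi-\Pi^{(l)}\|_{L^2}\le2De^{5BD/2}\bigl(\mathbb E|\xi_l(z)|^2\bigr)^{1/2}.$$

Together with (6), these prove the last two claims for a large enough $\Lambda$.

**Step 4: the mean of the product.** Let $\sigma=\sum_l|\mu_l|^2\le D^2\kappa$. We claim that

$$\bigl|\mathbb E\Pi-e^{\sum_l\mu_l}\bigr|\le2e^{2BD}\sigma.\tag{8}$$

If $\sigma>1$, this holds because both terms have modulus at most $e^{2BD}$. If $\sigma\le1$, use $|(1+\mu)e^{-\mu}-1|\le|\mu|^2$ for $|\mu|\le1$. It gives

$$\Bigl|\prod_l(1+\mu_l)e^{-\mu_l}-1\Bigr|\le e^\sigma-1\le2\sigma,$$

which implies (8).

Apply (6) to $\mathbb E\Pi-e^{\langle t,\mathsf m(z)\rangle}$, add (7), and enlarge $\Lambda$. This proves the first claim. ∎

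### C.6 Proof of Theorem 4.5

By (4), $h^s/L\asymp\psi_n$, $L/(nh^d)\asymp h^{2s}$ and $2^J\le2L^{1/s}$.

**Step 1: the radii are small on average.** At an evaluation point $U$ of either domain, Lemma 4.2 gives

$$\mathbb E\tau_j(U)\le C2^{jd}h^{2s}/L,\qquad \mathbb Eb_j(U)\le C\bigl(2^{-js}h^s+2^{jd}h^{2s}\bigr).$$

It also gives $\mathbb E\tilde\delta(U)^2\le Ch^{2s}$. The series $\sum_jR^j2^{-js}$ and $\sum_jr^j2^{jd/2}$ converge, while $\sum_{j\le J}R^j2^{jd}\le L^C$. Using $\tau_j^2\le\tau_j$ for the second moment, we obtain

$$\mathbb E\delta(U)\le Ch^s,\qquad\mathbb E\delta(U)^2\le L^Ch^{2s},\qquad\mathbb Eb_J(U)\le C\psi_n.\tag{9}$$

**Step 2: the pilots are accurate.** Given all covariates, Hoeffding's inequality bounds the noise in each pilot coordinate by $\sqrt{L\tilde\tau}$, except with probability $2n^{-2}$. Lemma 4.2 with $u=0$ bounds the bias, and clipping cannot increase the error. Thus the event

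$$\mathcal E=\{|\tilde\eta-\eta|\le\tilde\delta\text{ at all }2n\text{ evaluation points}\}$$

has probability at least $1-4q/n$.

Let $\mathcal F$ be generated by all the data except the main labels. Then $\mathcal E\in\mathcal F$, and the main labels are independent given $\mathcal F$. In Steps 3–5 we work on $\mathcal E$.

**Step 3: Lemma 4.3 applies given $\mathcal F$.** We have $\sum_ja_j(z)=1$ and $|a_j(z)|\le(1+|z|)|z|^j$. In either domain, Lemma 4.2 with $u=\tilde\eta(x)$ gives

$$\sum_lw_l(x;z)\bigl(\eta(X_l)-\tilde\eta(x)\bigr)=\eta(x)-\tilde\eta(x)+\sum_ja_j(z)v_j,\qquad|v_j|\le b_j(x).\tag{10}$$

For $|z|\le R$, this vector has norm at most $(1+R)\delta(x)$. Thus $|\mathsf m(z)|\le1+R\le B$.

For $|z|=r$,

$$\|w(x;z)\|_2\le2\sum_jr^j\sqrt{\tau_j(x)}\le2\delta(x)/\sqrt L .$$

Since $|e_y-\tilde\eta(x)|\le q$, we get $\sum_l\mathbb E|\xi_l(z)|^2\le4q^2/L\le B/D$. This verifies (2).

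Whenever $w_l(x;z)\ne0$, we have $\|X_l-x\|_\infty\le h$. By (1),

$$|\eta(X_l)-\tilde\eta(x)|^2\le q\bigl(C_0h^{s\wedge1}+\delta(x)\bigr).$$

Hence $\kappa\le C(h^{s\wedge1}+\bar\delta)$.

**Step 4: bias.** At $z=1$, only $a_J$ is nonzero. By (10), $u_0+\bar\delta\,\mathsf m(1)$ is within $b_J^S(x)+b_J^T(x')$ of $\eta_S(x)-\eta_T(x')$. Jackson's theorem gives approximation error $C/D$, and so $\|G\|\le C$. Lemma 4.3 now yields

$$\bigl|\mathbb E[\hat S_{pair}\mid\mathcal F]-S_{pair}\bigr|\le b_J^S(x)+b_J^T(x')+\frac{C\bar\delta}D+C\Lambda^D\bar\delta\,(h^{s\wedge1}+\bar\delta).$$

After using $\bar\delta^2\le2\delta_S(x)^2+2\delta_T(x')^2$, every term depends on only one of $x,x'$. Its average under $\hat\gamma$ therefore involves only a uniform marginal. By (9), the expected absolute conditional bias on $\mathcal E$ is at most

$$C\psi_n+Ch^s/D+L^C\Lambda^Dh^{s+(s\wedge1)}.\tag{11}$$

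**Step 5: variance.** Let $Z$ be the estimator before clipping, and let $\hat\mu$ be the empirical measure of the $U_i$. Resample the $l$-th main source label. Lemma 4.3 and Minkowski's inequality give, conditionally on $\mathcal F$,

$$\|Z-Z^{(l)}\|_{L^2}\le C\Lambda^D\sum_jr^jA_{lj},\qquad A_{lj}=\int|w_l^j|\,d\hat\mu .$$

The function $w_l^j$ vanishes outside one cube of side $2^{-j}h$. By Cauchy–Schwarz,

$$\sum_lA_{lj}^2\le\sum_Q\hat\mu(Q)\int_Q\tau_j\,d\hat\mu .$$

Given $U_1$ and the main covariates, $\hat\mu(Q)$ has mean at most $\mathcal D_X^S(Q)+1/n$. Lemma 4.2 then gives

$$\mathbb E\sum_lA_{lj}^2\le\sum_Q\Bigl(\mathcal D_X^S(Q)+\frac1n\Bigr)\mathbb E[\tau_j(U_1)\mathbf 1_{U_1\in Q}]\le\frac{k_0+1}n .$$

Target labels are handled in the same way. Since $\sum_jr^j\le2$, Efron–Stein yields

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\operatorname{Var}(Z\mid\mathcal F)\bigr]\le C\Lambda^{2D}/n.\tag{12}$$

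**Step 6: choice of degree.** The constant $\Lambda$ does not depend on $c_1$. Choose $c_1$ so small that, for large $n$,

$$\Lambda^D\le\min\bigl\{h^{-(s\wedge1)/2},\ n^{(1/2-\alpha)/2}\bigr\}.$$

Then (11) is $O(\psi_n)$. The square root of (12) is $o(\psi_n)$, because $\alpha<1/2$. Clipping cannot increase the error, and it limits the contribution of $\mathcal E^c$ to $4q/n$. ∎

### C.7 Proof of Lemma 4.6

Write $\mu,\nu$ for the marginals, $\hat\mu,\hat\nu$ for their empirical versions, and $K,\hat K$ for the two entropic densities. Put $\vartheta=\sqrt d/\beta$.

**Step 1: bounds on the densities.** The marginal equations show that all potentials are $1/\beta$-Lipschitz. Thus $\log K(x,\cdot)$ is $2/\beta$-Lipschitz. Since $K(x,\cdot)$ integrates to one, $|\log K|\le2\vartheta$. The same holds for $\hat K$.

Partition the cube into at most $(1+\vartheta)^d$ sets $Q$ of diameter at most $\beta$. For $x'\in Q$, we have $K(x,x')\nu(Q)\le e^2$. Hence

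$$I:=\int K^2\,d\mu\,d\nu=\int K\,d\gamma^*\le\min\{e^{2\vartheta},\ e^2(1+\vartheta)^d\}.$$

**Step 2: comparison on the sample.** Set $a(x)=\int K(x,\cdot)\,d\hat\nu$ and $b(x')=\int K(\cdot,x')\,d\hat\mu$. Put

$$Z^2=\|1-a\|_{L^2(\hat\mu)}^2+\|1-b\|_{L^2(\hat\nu)}^2 .$$

Independence of the samples gives $\mathbb EZ^2\le2I/n$.

Write $\chi=\log(\hat K/K)=\chi_1(x)+\chi_2(x')$, with $\int\chi_1\,d\hat\mu=0$. Unmarked integrals and norms below refer to $\hat\mu\otimes\hat\nu$. Since $\|\chi\|_2^2=\|\chi_1\|_2^2+\|\chi_2\|_2^2$,

$$\int(\hat K-K)\chi=\int\chi_1(1-a)\,d\hat\mu+\int\chi_2(1-b)\,d\hat\nu\le Z\|\chi\|_2 .$$

The left side is at least $e^{-2\vartheta}\|\chi\|_2^2$. Therefore

$$\|\hat K-K\|_1\le e^{2\vartheta}\|\chi\|_2\le e^{4\vartheta}Z.$$

The left side is also at least $\int(\hat K-K)^2/(\hat K+K)$. Since $|\chi|\le4\vartheta$ and $\mathbb E\int(\hat K+K)=2$, Cauchy–Schwarz gives

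$$\mathbb E\|\hat K-K\|_1\le(8\vartheta\,\mathbb EZ)^{1/2}.$$

**Step 3: conclusion.** The two-sample average $\int FK$ has mean $\int F\,d\gamma^*$ and variance at most $2I/n$. Adding $\sqrt{2I/n}$ to the two bounds of Step 2 gives the two terms of $\omega_n$. For the second term we may assume $2I/n\le1$, since the error never exceeds one. ∎

### C.8 Proof of Theorem 4.7

The lower bound is Theorem 3.3. For finite labels, apply Theorem 4.5 with $\hat\gamma=\hat\gamma^*$, and Lemma 4.6 with $F=S_{pair}$.

On $[0,1]$, the distance $W_1$ is the $L^1$ distance between distribution functions. The coupling $\gamma^*$ does not involve labels. Hence $S_{Cpt}=\int_0^1S_t\,dt$, where $S_t$ is the concept shift for the labels $\mathbf 1\{Y\le t\}$. Each of these binary problems satisfies Assumption 2.1. Integrating their risk bounds over $t$ completes the proof. ∎

### C.9 Proof of Theorem 4.8

The bound $c\psi_n$ is Theorem 3.3. If labels are independent of covariates, then $S_{Cpt}$ is the Wasserstein distance between two arbitrary label laws. The other lower bound then follows from Appendix B.

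For the upper bound, let $k_*=\lfloor m^{-1}\log_2n\rfloor$. For $k\le k_*$, partition $\mathcal Y$ into $q_k=2^{km}$ dyadic cubes, with conditional probability vector $\eta_k$. Estimate it by $\hat\eta_k=\sum_lw_le_{k,l}$, where $e_{k,l}$ indicates the cube of $Y_l$. Use the weights of Definition 4.1 with

$$1/h=\lceil(n/q_k)^{1/(2s+d)}\rceil .$$

Given the covariates, the expected $\ell_1$ norm of the noise is at most $\sqrt{q_k\tau}$. Lemma 4.2 with $u=0$ therefore gives

$$\mathbb E|\hat\eta_k(U)-\eta_k(U)|\le C\Bigl(h^s+\sqrt{q_k/(nh^d)}\Bigr)\le C(q_k/n)^\alpha .$$

For a 1-Lipschitz function $f$ on $\mathcal Y$, let $f_k$ replace $f$ by its central value on each level-$k$ cube. Then $f_0$ is constant, and both $\|f_k-f_{k-1}\|_\infty$ and $\|f-f_k\|_\infty$ are at most $C2^{-k}$. Estimate $S_{pair}(x,x')$ by

$$\sup_f\sum_{k=1}^{k_*}\bigl\langle f_k-f_{k-1},\ \hat\eta_k^S(x)-\hat\eta_k^T(x')\bigr\rangle .$$

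By Kantorovich duality, its error is at most

$$C2^{-k_*}+C\sum_k2^{-k}\bigl(|\hat\eta_k^S-\eta_k^S|(x)+|\hat\eta_k^T-\eta_k^T|(x')\bigr).$$

Average over $\hat\gamma^*$ and apply Lemma 4.6. The risk is at most

$$Cn^{-1/m}+Cn^{-\alpha}\sum_{k\le k_*}2^{k(m\alpha-1)}+C\omega_n(\beta).$$

Summing the geometric series proves the claim. ∎

### C.10 Proof of Corollary 5.1

For the classical concept shift, apply Theorem 4.5 with $U_i'=U_i$ and the diagonal coupling. The average of $S_{pair}(U_i,U_i)$ is within $n^{-1/2}$ of its mean in expectation.

For the Bayes error, create a target domain by giving half of the observations fresh uniform labels. Use the same argument with the 1-Lipschitz function $g(u)=1-1/q-\max_yu_y$.

In the family of Section C.3, the two quantities equal $\|f_\theta\|_1$ and $1/2-\|f_\theta\|_1$. This gives both lower bounds. ∎

### C.11 Proof of Theorem 5.2

**Step 1: lower bound.** Use the priors of Section C.3. The sufficient statistics are independent variables $Z_Q\sim N(\sqrt v\,\theta_Q,1)$, where $v=n\varepsilon^2h^d\|\varphi\|_2^2\le L$. The density of $Z_Q$ relative to $N(0,1)$ is

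$$\sum_k\frac{v^{k/2}\theta_Q^k}{k!}H_k,$$

where the Hermite polynomials $H_k$ are orthogonal with squared norms $k!$. The squared $L^2$ distance between the two mixture densities is thus bounded by (5). The rest of Section C.3 applies unchanged.

**Step 2: pilot and local fits.** Take $h,J,r,R,D$ as in (4), with $c_1$ chosen below. Using independent Brownian sheets $W_1',\dots,W_{2n}'$ with average $\bar W'$, form

$$Y_l=Y+\sqrt2\,(W_l'-\bar W').$$

These are $2n$ independent observations of $f$, each with noise level $\sqrt2$.

Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$, on cubes of side $2^{-j}h$. By scaling, its kernel $P_j(x,\cdot)$ has $L^1$ norm at most $C$ and squared $L^2$ norm at most $C2^{jd}h^{-d}$. Since $P_j$ reproduces polynomials,

$$\|P_jf-f\|_\infty\le C2^{-js}h^s.$$

Let $\tilde f$ be $P_0$ applied to the average of $Y_{n+1},\dots,Y_{2n}$. Apply a Gaussian union bound to its $k_0h^{-d}$ coefficients in a local orthonormal basis. For a large constant $C_1$, this shows that

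$$\|\tilde f-f\|_\infty\le\delta:=C_1h^s$$

with probability at least $1-1/n$. Condition on a pilot with this property.

**Step 3: continuation.** For each $x$ and $l\le n$, set

$$\xi_l(z)=\frac1{n\delta}\Bigl(\sum_ja_j(z)P_jY_l(x)-\tilde f(x)\Bigr).$$

The bias bounds give $|\mathsf m(z)|\le C$ for $|z|\le R$, and hence $\kappa\le C/n$. For $|z|=r$, the kernel bounds give

$$\sum_l\mathbb E|\xi_l(z)|^2\le \frac Cn+\frac C{nh^d\delta^2}\le \frac CL.$$

Thus (2) holds with $q=1$ and a constant $B$ that does not depend on $c_1$.

The derivative of $|t|^p$ of order $\lceil p\rceil-1$ is $(p-\lceil p\rceil+1)$-Hölder on all of $\mathbb R$. Jackson's theorem gives a polynomial $G_x$ of degree at most $D$ with

$$\Bigl|G_x(u)-\bigl(|\tilde f(x)+\delta u|^p-|\tilde f(x)|^p\bigr)\Bigr|\le C(\delta/D)^p\qquad(|u|\le B).$$

Writing $\bar f=|f|+\delta$, we have $\|G_x\|\le C\delta\bar f(x)^{p-1}$. Let $V(x)$ be the statistic (3), and define

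$$\hat F=\int\bigl(|\tilde f(x)|^p+V(x)\bigr)dx .$$

**Step 4: bias and variance.** Put $N=\|f\|_p$. We have $\tilde f(x)+\delta\,\mathsf m(1)=P_Jf(x)$ and $\|P_Jf-f\|_\infty\le C\psi_n$. Lemma 4.3 and Hölder's inequality give

$$|\mathbb E\hat F-N^p|\le C(\delta/D)^p+C\psi_n(N+\psi_n)^{p-1}+C\delta\Bigl(2^{-D}+\frac{\Lambda^D}n\Bigr)\|\bar f\|_p^{p-1}.$$

The integrals of $V$ over distinct cubes $Q$ of side $h$ are independent. Hölder's inequality gives

$$\int_Q\bar f^{p-1}\le h^{d/p}\|\bar f\|_p^{p-1},\qquad \sum_Q\int_Q\bar f^{p-1}\le\|\bar f\|_p^{p-1}.$$

Therefore

$$\operatorname{Var}\hat F\le C\delta^2\Lambda^{2D}\sum_Q\Bigl(\int_Q\bar f^{p-1}\Bigr)^2\le C\delta^2\Lambda^{2D}h^{d/p}\|\bar f\|_p^{2p-2}.$$

Choose $c_1$ so that $\Lambda^D\le h^{-d/(4p)}$. Then $2^{-D}$, $\Lambda^D/n$ and $\Lambda^Dh^{d/(2p)}$ all decay polynomially in $n$. They absorb the logarithms in $\delta\le CL\psi_n$ and $\|\bar f\|_p\le CL(N+\psi_n)$. Hence

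$$\mathbb E|\hat F-N^p|\le C\psi_n(N+\psi_n)^{p-1}.$$

**Step 5: taking the root.** Let $\hat N=\min\{1,(\hat F_+)^{1/p}\}$. If $N\ge\psi_n$, use $|\hat N-N|\le|\hat F-N^p|/N^{p-1}$. Otherwise, use $|\hat N-N|\le|\hat F-N^p|^{1/p}$ and Jensen's inequality. In both cases the conditional risk is at most $C\psi_n$. Pilot failure adds at most $1/n$. ∎
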